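# Non-Exchangeable Conformal Risk Control from Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control tunes a black-box predictor so that a bounded monotone loss meets a target in expectation. For non-exchangeable data, Farinhas et al. (2024) bound the excess risk by total variation distances between the whole data sequence and its swapped versions. These distances compare laws of $n+1$ points, and they can equal one even when every small group of points is nearly exchangeable. We prove that, for every $k$, the same procedure satisfies a bound that compares only $k+1$ points. Optimized over $k$, the new bound is never worse than theirs, and it can approach the target when theirs is vacuous. For each $k$ it is the exact worst case, and no calibration rule that is efficient on i.i.d. data has a better asymptotic guarantee. We also determine its size up to universal constants. In particular, if only the $r$-dimensional marginals are exchangeable, a $[0,1]$-valued loss has excess risk at most $\pi/(2r)$, and the miscoverage levels attainable with finite thresholds begin at exactly $1/\lfloor (r+1)^2/4\rfloor$.

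## 1 Introduction

Conformal prediction (Papadopoulos et al., 2002; Vovk et al., 2005) turns the output of any model into a set with guaranteed **coverage**. Conformal risk control (Angelopoulos et al., 2024) extends the guarantee to monotone losses such as the false negative rate. Both rely on exchangeability. When it fails, the weighted procedures of Barber et al. (2023) and Farinhas et al. (2024) pay a penalty that measures how much the law of the data changes when the test point trades places with a calibration point.

That penalty depends on the **joint law of the entire sample**. It therefore charges for asymmetries that can be detected only by inspecting many points together, however little they affect the risk. Barber & Pananjady (2025) reduce the penalty for time series by deleting a block of points. They pay the deleted fraction, so their bound is informative only if nearly all points are still compared. We show that it is enough to compare a number of points that does not grow with the sample size. Our contributions are as follows.

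- Theorem 1 bounds the risk of weighted conformal risk control through a **swap distance of order $k$**, which depends only on $(k+1)$-dimensional marginals. Letting $k\to\infty$ recovers the main theorem of Farinhas et al. (2024). Table 1 compares the guarantees.
- Theorem 2 shows that the bound of each order is the **exact worst case**. The lower bound applies to every calibration rule that is efficient on i.i.d. data.
- Theorem 3 gives the size of the excess risk up to universal constants. Corollary 1 shows that the order of exchangeability needed for miscoverage $\alpha$ is about $2/\sqrt\alpha$.
- In §4 we give Gaussian data for which our penalty tends to zero while the other penalties in Table 1 tend to one. We also derive the bound of Barber & Pananjady from our key lemma.

Theorem 1 makes no distributional assumption, but the following notion is a useful special case.

> **Definition 1 ($r$-wise exchangeable data).** For $2\le r\le n+1$, a sequence $Z_1,\dots,Z_{n+1}$ is $r$-wise exchangeable if $(Z_{i_1},\dots,Z_{i_r})$ has the same law for all choices of distinct indices $i_1,\dots,i_r$. The case $r=n+1$ is ordinary exchangeability.

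**Table 1:** Guarantees that hold for an arbitrary joint law of $n$ calibration points and one test point.

| Result | Loss | Weights | Number of points compared |
|---|---|---|---|
| Barber et al. (2023) | miscoverage | arbitrary, fixed | $n+1$ |
| Farinhas et al. (2024) | bounded, monotone | arbitrary, fixed | $n+1$ |
| Barber & Pananjady (2025) | miscoverage | equal | $n+1-\tau$, at cost $\tau/(n+1)$ |
| **This paper** | bounded, monotone | arbitrary, fixed | $k+1$, at an optimal cost independent of $n$ |

## 2 Background

We fix the setting in §2.1 and recall the two closest guarantees in §2.2 and §2.3.

### 2.1 Conformal risk control

Let $Z=(Z_1,\dots,Z_{n+1})$ consist of $n$ calibration examples and a test example, with each $Z_i=(X_i,Y_i)$ in a standard Borel space. Prediction sets are indexed by a parameter $\lambda$ in a closed set $\Lambda\subseteq[-\infty,\infty]$ with largest element $\lambda_{\max}$. The loss $L(\lambda;z)\in[A,B]$, where $A<B$, is measurable in $z$ and nonincreasing in $\lambda$. The target risk is $\alpha\in[A,B]$, and we write
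$$a=\frac{\alpha-A}{B-A}.$$

As in Angelopoulos et al. (2024), the loss is right-continuous in $\lambda$ and $L(\lambda_{\max};z)\le\alpha$. These conditions make the selected parameter meet the target on the calibration data. They are implicit in the proof of Farinhas et al. (2024).

### 2.2 Non-exchangeable conformal risk control

Fix weights $w_1,\dots,w_n\in[0,1]$. Put $w_{n+1}=1$, $N_w=\sum_{i\le n}w_i$ and $\tilde w_i=w_i/(N_w+1)$. Farinhas et al. (2024) select
$$\hat\lambda=\inf\Big\{\lambda\in\Lambda:\ \sum_{i=1}^n\tilde w_iL(\lambda;Z_i)+\tilde w_{n+1}B\le\alpha\Big\},\tag{1}$$
where we set $\inf\emptyset=\lambda_{\max}$. Let $Z^i$ be $Z$ with entries $i$ and $n+1$ interchanged. Their Theorem 1 states that
$$\mathbb E[L(\hat\lambda;Z_{n+1})]\le\alpha+(B-A)\Delta,\qquad \Delta=\sum_{i=1}^n\tilde w_i\,d_{\rm TV}(Z,Z^i).\tag{2}$$
For miscoverage, this is due to Barber et al. (2023).

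### 2.3 Switch coefficients

For a lag $0\le\tau\le n$ and each $i\in[n+1]$, Barber & Pananjady (2025) specify two lists $I_i$ and $I_i'$, each containing $n+1-\tau$ distinct indices. The first ends with $n+1$ and the second ends with $i$. For equal weights, their Theorem 1 bounds the excess miscoverage of a score sequence $Z$ by
$$\frac{\tau}{n+1}+\bar\Psi_\tau,\qquad\bar\Psi_\tau=\frac1{n+1}\sum_{i=1}^{n+1}d_{\rm TV}(Z_{I_i},Z_{I'_i}).\tag{3}$$

## 3 Risk control from low-order marginals

We keep the rule (1) and change the measure of non-exchangeability. Draw $K_0,\dots,K_k$ independently from the distribution $\tilde w$ on $[n+1]$, independently of $Z$. The **swap distance of order $k$** is
$$\delta_k=d_{\rm TV}\Big(\big(Z_{K_0},\dots,Z_{K_k}\big),\ \big(Z^{K_0}_{K_0},\dots,Z^{K_0}_{K_k}\big)\Big).\tag{4}$$
It measures how well a swap can be detected from $k+1$ sampled values whose indices are not revealed.

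Write $K=(K_0,\dots,K_k)$. The vectors in (4) are images, under the same map, of $(K,Z)$ and $(K,Z^{K_0})$, and these two pairs are at distance $\Delta$. Data processing gives
$$\delta_1\le\delta_2\le\cdots\le\Delta.\tag{5}$$
Conditioning on $K$ shows that $\delta_k=0$ for $(k+1)$-wise exchangeable data, whatever the weights.

Our bound is the value of a one-dimensional moment problem. For a random variable $U\in[0,1]$, let ${\rm Bin}(k,U)$ denote the corresponding mixture of binomial laws. Define
$$\Gamma_k(a,\delta)=\max\Big\{\mathbb P(U\le a):\ d_{\rm TV}\big({\rm Bin}(k,U),\,{\rm Unif}\{0,\dots,k\}\big)\le\delta\Big\}.\tag{6}$$
A uniform $U$ has distance zero, so the problem is feasible. The maximum is attained because the feasible laws form a weakly compact set and the objective is upper semicontinuous.

### 3.1 Formal guarantees

The following lemma, proved in App. A, turns approximate exchangeability of a small sample into a risk bound. The parameter in it may depend on arbitrarily much data.

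> **Lemma 1.** Let $L$ take values in $[0,1]$. Let a parameter $\tilde\lambda$, a data point $W_0$ and a probability measure $\mu$ be jointly random, with $\int L(\tilde\lambda;z)\,\mu(dz)\le a$ almost surely. Given this triple, let $W_1,\dots,W_k$ be i.i.d. from $\mu$. If $(W_0,\dots,W_k)$ is within total variation distance $\delta$ of an exchangeable vector, then $\mathbb E[L(\tilde\lambda;W_0)]\le\Gamma_k(a,\delta)$.

Our main result combines this lemma with polynomial estimates for $\Gamma_k$. The proof is in App. B.

> **Theorem 1 (Risk control from low-order marginals).** For every law of $Z$ and all fixed weights, the rule (1) satisfies
> $$\mathbb E[L(\hat\lambda;Z_{n+1})]\ \le\ A+(B-A)\inf_{k\ge1}\Gamma_k(a,\delta_k)\ \le\ \alpha+(B-A)\Delta.\tag{7}$$
> Moreover, for all integers $k\ge1$ and $0\le m\le k$,
> $$\Gamma_k(a,\delta)\le a+\frac{\pi}{2(m+1)}+11\,e^{2m^2/k}\,\delta.\tag{8}$$
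> In particular, for $r$-wise exchangeable data the risk is at most $\alpha+\pi(B-A)/(2r)$.

Taking $m=\lfloor\sqrt k\rfloor$ shows that $\Delta$ in (2) can always be replaced by $O(\delta_k+k^{-1/2})$.

For the converse, it suffices to consider positive integer scores and the miscoverage loss
$$L(\lambda;z)=\mathbf 1\{z>\lambda\},\qquad\Lambda=[0,\infty].\tag{9}$$
Call a sequence of possibly randomized rules $\tilde\lambda_n(Z_1,\dots,Z_n)$ **efficient at level $\alpha$** if it is not asymptotically conservative on i.i.d. data. Precisely, for i.i.d. data from any finitely supported $P$, we require
$$\mathbb P(\tilde\lambda_n\le\lambda+\eta)\to1\quad\text{whenever }P((\lambda,\infty))<\alpha\text{ and }\eta>0.$$
The rule (1) is efficient whenever $N_w\to\infty$, by Chebyshev's inequality and $\sum_i\tilde w_i^2\le1/(N_w+1)$.

> **Theorem 2 (Optimality).** Fix $k\ge1$, $\alpha\in(0,1)$, $\delta\in[0,1]$ and $\varepsilon>0$. There are scores $T,Z_1,Z_2,\dots$ such that the data $(Z_1,\dots,Z_n,T)$ have the following properties.
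>
> 1. We have $\delta_k\le\delta$ for all weights with $N_w$ sufficiently large. If $\delta=0$, the data are $(k+1)$-wise exchangeable for every $n\ge k$.
> 2. Every sequence of rules that is efficient at level $\alpha$ satisfies $\liminf_n\mathbb P(T>\tilde\lambda_n)\ge\Gamma_k(\alpha,\delta)-\varepsilon$.

The proof is in App. C. Together, the two theorems show that for $[0,1]$-valued losses, $\Gamma_k(\alpha,\delta)$ is exactly the supremum of the risk of (1) over all sample sizes, weights and laws with $\delta_k\le\delta$.

### 3.2 How to choose the order

The procedure does not involve $k$, and (7) selects the best order automatically. A choice is needed only to certify a target. If $\delta_k\le\delta$ is known, one can run (1) at a normalized level $a'$ with $\Gamma_k(a',\delta)\le a$, provided $\lambda_{\max}$ meets that level. The next result, proved in App. D, quantifies what each order provides.

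> **Theorem 3 (Size of the excess risk).** Let $k\ge1$, $a\in[0,1/2]$ and $\delta\in[0,1]$. Define
> $$\omega(x)=\sqrt{\frac ax}+\frac1x,\qquad t=\min\Big\{k,\ \log\Big(e+\frac{\omega(k)}\delta\Big)\Big\},$$
> with $t=k$ if $\delta=0$. There are universal constants $c,C>0$ such that
> $$c\,\big(\delta+\omega(kt)\big)\le\Gamma_k(a,\delta)-a\le C\,\big(\delta+\omega(kt)\big).$$

Once $\omega(k)\le\delta_k$, the excess is of order $\delta_k$, so restricting attention to $k+1$ points costs only a constant factor. At the other extreme, $\delta_k=0$ gives an excess of order $\sqrt a/k+1/k^2$. The last term reflects an exact threshold, proved in App. E.

> **Corollary 1.** Consider the loss (9) and $r$-wise exchangeable data, and let $\gamma_r=1/\lfloor(r+1)^2/4\rfloor$.
>
> 1. If $\alpha>\gamma_r$, there is $a'>0$, depending only on $r$ and $\alpha$, such that (1) run at level $a'$ has risk at most $\alpha$. Its threshold is finite whenever $N_w+1\ge1/a'$.
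> 2. If $\alpha<\gamma_r$, then for every $n\ge r-1$, every possibly randomized rule that always returns a finite threshold has risk above $\alpha$ for some such data.

A simpler way to use $r$-wise exchangeability is to discard all but $r-1$ calibration points. That gives an infinite threshold unless $r\ge1/\alpha$, so $\alpha=0.01$ would need $r=100$. By Corollary 1, $r=20$ suffices, while no method succeeds with $r=18$.

## 4 Examples

We compare our guarantees with earlier ones in three settings. Throughout this section, $A=0$ and $B=1$.

### 4.1 A Gaussian factor model

Fix $\rho\in(0,1)$, $\varepsilon\in(0,1/2]$, and unit vectors $u_1,\dots,u_{n+1}\in\mathbb R^d$ with $|\langle u_i,u_j\rangle|\le\varepsilon$ for $i\ne j$. Let
$$Z_i=\langle v_i,G\rangle,\qquad v_i=(\sqrt\rho,\sqrt{1-\rho}\,u_i),\qquad G\sim\mathcal N(0,I_{d+1}).$$

Take $k=\lfloor1/(2\varepsilon)\rfloor$. Condition on the indices in (4) and remove repetitions. The two resulting covariance matrices $\Sigma,\Sigma'$ have eigenvalues at least $(1-\rho)(1-k\varepsilon)\ge(1-\rho)/2$. Their difference $D$ has at most $4k$ nonzero entries, each of size at most $2(1-\rho)\varepsilon$. Adding Pinsker's inequality in both directions gives
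$$4\,d_{\rm TV}^2\le\tfrac12\operatorname{tr}\big(\Sigma^{-1}D\,\Sigma'^{-1}D\big)\le32k\varepsilon^2.$$
Hence $\delta_k\le3\varepsilon\sqrt k$. Theorem 1 with $m=\lfloor\sqrt k\rfloor$ gives excess risk $O(\sqrt\varepsilon)$ for every loss and all weights.

Now let $d=\lceil\sqrt n\rceil$ with $n$ large. Draw the $u_i$ uniformly from the sphere and then hold them fixed. The spherical tail bound $\mathbb P(|\langle u_i,u_j\rangle|>\varepsilon)\le2e^{-d\varepsilon^2/2}$ shows that $\varepsilon=\sqrt{6\log(n+1)/d}$ works with probability at least $n/(n+1)$. Our penalty therefore tends to zero.

In contrast, almost surely $d_{\rm TV}(Z_I,Z_{I'})=1$ for any two different lists of distinct indices with a common length of at least $d+3$. To see this, suppose $I_{j_0}\ne I'_{j_0}$, and choose $d+1$ other positions $j$ with $I_j\ne I'_{j_0}$. The corresponding vectors almost surely form a basis, so $v_{I_{j_0}}=\sum_jc_jv_{I_j}$ for some coefficients $c_j$. The vector $\sum_jc_jv_{I'_j}$ is independent of $v_{I'_{j_0}}$ and almost surely differs from it. Thus one linear relation has probability one under $Z_I$ and probability zero under $Z_{I'}$.

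It follows that $\Delta=N_w/(N_w+1)$, and that (3) is at least $1-(d+2)/(n+1)$ for every lag. With equal weights, both penalties tend to one.

### 4.2 Time series

Lemma 1 also gives (3), now for every monotone loss. Take $w_i=1$ and a uniform index $J\in[n+1]$ independent of $Z$. Given $J$, couple $Z$ with a copy $Z'$ so that $Z_{I_J}=Z'_{I'_J}$ with maximal probability. Then $Z'$ is independent of $J$, and the match fails with probability $\bar\Psi_\tau$.

Let $\mu$ be the empirical measure of $Z'$ on a match, and that of $Z$ otherwise. On a match, $Z'$ contains $n-\tau$ of the calibration points. In either case, (1) gives $\int L(\hat\lambda;z)\mu(dz)\le\alpha+\tau/(n+1)$. On a match, we can also take $(Z_{n+1},W_1,\dots,W_k)$ equal to the exchangeable vector $(Z'_J,Z'_{K_1},\dots,Z'_{K_k})$.

The risk is therefore at most $\Gamma_k(\alpha+\tau/(n+1),\bar\Psi_\tau)$. Letting $k\to\infty$ in inequality (10) of App. B yields (3).

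### 4.3 Heterogeneous independent data

Let $Z_i\sim P_i$ be independent, let $N_w>0$, and put $\bar P=\sum_{i\le n}w_iP_i/N_w$. The resampling argument of Bhattacharyya & Barber (2024) also fits Lemma 1. Draw $J\in[n]$ with probabilities $w_i/N_w$, draw $Z'\sim P_J$, and couple $Z'$ maximally with $Z_{n+1}$, all independently of the calibration data.

Let $\mu$ be the normalized weighted empirical measure of the calibration set with $Z_J$ replaced by $Z'$. The modified set is independent of $J$, so $(Z',W_1,\dots,W_k)$ is exchangeable. Also $\int L(\hat\lambda;z)\mu(dz)\le\alpha(1+1/N_w)$. Lemma 1 and (10) bound the risk by $\alpha+\alpha/N_w+d_{\rm TV}(\bar P,P_{n+1})$.

## 5 Related work

Our starting point is Farinhas et al. (2024), and we reuse the random swap that they adopt from Barber et al. (2023). Their appendix refines (2) by comparing the losses at a threshold computed from all the data. The unified theorem of Barber & Tibshirani (2025) similarly compares a score and a full-data threshold. Those refinements depend on the entire joint law, and we do not claim that $\delta_k$ is always smaller than the distances they use.

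Other work bounds coverage under mixing (Oliveira et al., 2024), under functional dependence (Zhai et al., 2026), through Kolmogorov distances (Paul & Kuchibhotla, 2026), or through the law of the realized coverage (Ramos et al., 2026). Angelopoulos (2026) relaxes monotonicity of the loss. To our knowledge, the worst-case risk under low-order exchangeability had not been determined.

Several of our tools come from elsewhere. Bounding a distribution function from its moments by polynomial majorants and quadrature goes back to Chebyshev, Markov and Stieltjes. Benjamini et al. (2012) apply this method to $k$-wise independence. Our majorants use Selberg's construction in the form given by Vaaler (1985).

The proof of Theorem 3 follows the strategy of Vinayak et al. (2019), who combine Bernstein coefficient bounds with local moment matching to estimate binomial mixtures in Wasserstein distance. We need one-sided approximations, dependence on the level $a$, and a coefficient bound without their polynomial prefactor.

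Theorem 2 uses the order-statistics-indistinguishable sets of Gravin et al. (2022). Its passage from approximate to exact symmetry is analogous to a result of Alon et al. (2003) for $k$-wise independence.

## 6 Conclusions

The risk of weighted conformal risk control can be bounded using low-dimensional marginals alone. The resulting guarantee contains the full-sequence swap bound, is exact at each order, and identifies how much exchangeability a given miscoverage level requires.

Our optimality result treats one order at a time and lets the sample size grow. The exact worst case for a fixed $n$, or under constraints at several orders together, remains open.

## A Proof of Lemma 1

After an increasing reparametrization, we may assume that $\Lambda$ is a compact subset of $[0,1]$. For $\xi\in[0,1]$, define the score
$$s(z,\xi)=\min\{\lambda\in\Lambda:L(\lambda;z)\le\xi\},$$
with value $2$ if the set is empty. Right-continuity ensures that the minimum exists otherwise. For $\lambda\in\Lambda$, monotonicity gives $s(z,\xi)>\lambda$ if and only if $L(\lambda;z)>\xi$.

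Let $\xi_j,\zeta_j$, for $0\le j\le k$, be independent uniform variables on $[0,1]$, independent of everything else. Put $S_j=s(W_j,\xi_j)$. Then
$$\mathbb E[L(\tilde\lambda;W_0)]=\mathbb P(S_0>\tilde\lambda).$$

Order the pairs $(S_j,\zeta_j)$ lexicographically, and let $N$ count the indices $j\ge1$ whose pair exceeds $(S_0,\zeta_0)$. For an exchangeable input vector, this construction makes $N$ uniform on $\{0,\dots,k\}$. By data processing, the actual law of $N$ is within $\delta$ of uniform.

Let $\mathcal G$ be generated by $(\tilde\lambda,W_0,\mu,\xi_0,\zeta_0)$. Given $\mathcal G$, the variable $N$ is binomial with $k$ trials and success probability
$$U=\mathbb P\big((S_1,\zeta_1)>(S_0,\zeta_0)\mid\mathcal G\big).$$
Thus $U$ is feasible in (6). On the $\mathcal G$-measurable event $\{S_0>\tilde\lambda\}$,
$$U\le\mathbb P(S_1>\tilde\lambda\mid\mathcal G)=\int L(\tilde\lambda;z)\,\mu(dz)\le a.$$
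Hence $\mathbb P(S_0>\tilde\lambda)\le\mathbb P(U\le a)\le\Gamma_k(a,\delta)$. ∎

## B Proof of Theorem 1

Replacing $L$ by $(L-A)/(B-A)$ and $\alpha$ by $a$ leaves (1) unchanged, so assume $A=0$ and $B=1$. Write $\mathbf e_z$ for the point mass at $z$.

**The first inequality in (7).** Set
$$\mu=\sum_{j=1}^{n+1}\tilde w_j\,\mathbf e_{Z^{K_0}_j},\qquad W_j=Z_{K_j}^{K_0}\quad(0\le j\le k).$$
Then $W_0=Z_{n+1}$, and $W_1,\dots,W_k$ are i.i.d. from $\mu$ given $(Z,K_0)$.

The swap moves $Z_{K_0}$ to the position of largest weight. Therefore $\mu-\sum_{j\le n}\tilde w_j\mathbf e_{Z_j}$ is a nonnegative measure of mass $\tilde w_{n+1}$. If the set in (1) is nonempty, it contains $\hat\lambda$, and so
$$\int L(\hat\lambda;z)\,\mu(dz)\le\sum_{j\le n}\tilde w_jL(\hat\lambda;Z_j)+\tilde w_{n+1}\le a.$$
If the set is empty, the integral is at most $a$ because $\hat\lambda=\lambda_{\max}$.

The vector $(Z_{K_0},\dots,Z_{K_k})$ is i.i.d. given $Z$, hence exchangeable. Lemma 1 therefore applies with $\delta=\delta_k$.

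**The second inequality in (7).** Let $U$ be feasible in (6), and let $N\mid U\sim{\rm Bin}(k,U)$. For $s>0$, Hoeffding's inequality gives
$$\mathbb P(U\le a)\le\mathbb P\big(N\le k(a+s)\big)+e^{-2ks^2}\le a+s+\frac1{k+1}+\delta+e^{-2ks^2}.$$
Consequently, for all $a\ge0$,
$$\Gamma_k(a,\delta)\le a+\delta+\sqrt{\frac{\log(k+1)}{2k}}+\frac2{k+1}.\tag{10}$$
Now use (5) and let $k\to\infty$.

**Inequality (8).** We use two lemmas.

> **Lemma 2.** Let $p$ be a polynomial of degree at most $m\le k$ with $\mathbf 1_{[0,a]}\le p\le M$ on $[0,1]$. Then
> $$\Gamma_k(a,\delta)\le\int_0^1p(u)\,du+2\sqrt\pi\,M e^{2m^2/k}\delta.$$

*Proof.* Let $f=2p/M-1$, so that $|f|\le1$ on $[0,1]$. Expand it in the Bernstein basis:
$$f(u)=\sum_{j=0}^kb_j\binom kju^j(1-u)^{k-j}.$$
Each basis function has integral $1/(k+1)$. Hence every feasible $U$ satisfies $\mathbb Ef(U)-\int_0^1f\le2\delta\max_j|b_j|$. Since $\mathbb P(U\le a)\le\mathbb Ep(U)$, it suffices to prove
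$$|b_j|\le2\sqrt\pi\,e^{2m^2/k}.\tag{11}$$
This is clear for $b_0=f(0)$ and $b_k=f(1)$.

For $0<j<k$, put $v=j/k$ and $\nu=kv(1-v)$. Consider the homogeneous polynomial
$$H(x,y)=(x+y)^kf\Big(\frac x{x+y}\Big)=\sum_{l=0}^kb_l\binom klx^ly^{k-l}.$$
Fourier inversion gives
$$b_j\binom kjv^j(1-v)^{k-j}=\frac1{2\pi}\int_{-\pi}^\pi H(ve^{i\phi},1-v)\,e^{-ij\phi}\,d\phi.\tag{12}$$

Bernstein's growth inequality states that, for complex $u$,
$$|f(u)|\le\big(g+\sqrt{g^2-1}\big)^m,\qquad g=|u|+|1-u|.$$
It follows from the maximum principle for $z^{-m}f((2+z+z^{-1})/4)$ on $|z|\ge1$.

Take $x=ve^{i\phi}$, $y=1-v$ and $s=2\sqrt{v(1-v)}\,|\sin(\phi/2)|\in[0,1]$. Then $|x+y|^2=1-s^2$, and $u=x/(x+y)$ has $g=1/|x+y|$. For $s<1$, using $\log(1+s)\le s-s^2/4$ and $m\le k$, we obtain
$$|H(x,y)|\le(1-s^2)^{(k-m)/2}(1+s)^m\le e^{ms-ks^2/4}\le e^{2m^2/k-ks^2/8}.$$

Since $ks^2/8\ge\nu\phi^2/(2\pi^2)$, the right side of (12) has modulus at most $e^{2m^2/k}\sqrt{\pi/(2\nu)}$. On the left side, $\binom kjv^j(1-v)^{k-j}\ge(8\nu)^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1). This proves (11). ∎

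> **Lemma 3.** For $a\in[0,1)$ and an integer $\ell\ge1$, there is a polynomial $q$ of degree at most $\ell-1$ such that $\mathbf 1_{[0,a]}\le q\le3$ on $[0,1]$, and
> $$\int_0^1q\le a+\frac\pi{2\ell},\qquad\int_0^1q^2\le a+\frac{4\pi\sqrt a}\ell+\frac{4\pi^2}{\ell^2}.$$

*Proof.* Let $\psi$ be the $2\pi$-periodic function equal to $\theta/(2\pi)-1/2$ on $(0,2\pi]$, and let
$$F(\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^2.$$
The function $F$ is a trigonometric polynomial of degree $\ell-1$. It has integral $2\pi/\ell$ over a period, and $F(\theta)\le\min\{1,\pi^2/(\ell\theta)^2\}$ for $|\theta|\le\pi$.

By Vaaler (1985, Theorem 18), there is an odd trigonometric polynomial $\psi^*$ of degree at most $\ell-1$ with $|\psi-\psi^*|\le F/2$. At the jumps, the inequality extends to our convention for $\psi$ by left-continuity. Thus $G=\psi^*+F/2$ satisfies $0\le G-\psi\le F$ and $\int_{-\pi}^\pi(G-\psi)=\pi/\ell$.

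Write $u=\sin^2(\theta/2)$ and $a=\sin^2(\theta_0/2)$, with $\theta_0\in[0,\pi)$. The periodic indicator of $[-\theta_0,\theta_0]$ is
$$\chi(\theta)=\theta_0/\pi+\psi(\theta-\theta_0)+\psi(-\theta-\theta_0).$$
Replacing $\psi$ by $G$ gives an even trigonometric polynomial, hence a polynomial $q(u)$ of degree at most $\ell-1$. On $[0,\pi]$, the error $E(\theta)=q(u)-\chi(\theta)$ satisfies
$$0\le E(\theta)\le2\min\Big\{1,\frac{\pi^2}{\ell^2(\theta-\theta_0)^2}\Big\},\qquad\int_0^\pi E=\frac\pi\ell.$$
Here we used that $\theta$ is at least as far from $-\theta_0$ as from $\theta_0$ on the circle. Since $du=\frac12\sin\theta\,d\theta$, the pointwise bounds and the first integral bound follow.

For the second integral, note that $q^2-\chi=2\chi E+E^2$. We have $\frac12\sin\theta\le\sqrt a$ on $[0,\theta_0]$, and $\frac12\sin\theta\le\sqrt a+|\theta-\theta_0|/2$ on $[0,\pi]$. Therefore
$$\int_0^1q^2-a\le4\sqrt a\int_0^\pi E+\frac12\int_0^\pi E^2\,|\theta-\theta_0|\,d\theta\le\frac{4\pi\sqrt a}\ell+\frac{4\pi^2}{\ell^2}.\qquad∎$$

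Inequality (8) is trivial for $a=1$. Otherwise, apply Lemma 2 to $q$ with $\ell=m+1$, and use $6\sqrt\pi<11$. For the final claim of Theorem 1, take $m=k=r-1$ and recall that $\delta_k=0$. ∎

## C Proof of Theorem 2

A *model* is a finitely supported law for a pair $(\mu,T)$, where $T$ is a positive integer and $\mu$ is a finitely supported probability measure on the positive integers. Given the pair, $Z_1,Z_2,\dots$ are i.i.d. from $\mu$. The *defect* of the model is the signed measure
$$D=\mathbb E\big[(\mathbf e_T-\mu)\otimes\mu^{\otimes k}\big].$$
It is linear in the model. Moreover, $d=\|D\|_1/2$ is the total variation distance between $(T,Z_1,\dots,Z_k)$ and $\mathbb E[\mu^{\otimes(k+1)}]$.

> **Lemma 4.** Let $a\in[0,1)$, $\delta\in[0,1]$ and $\varepsilon\in(0,1)$. There is a model, with $d<\delta$ if $\delta>0$ and $d=0$ if $\delta=0$, in which the event
> $$\mathcal E=\{\mu([T,\infty))<a\}\cup\{\mu([T,\infty))=0\}$$
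> has probability at least $\Gamma_k(a,\delta)-\varepsilon$.

*Proof.* **Step 1: hiding positions.** For each integer $M\ge k$, there is a finitely supported random sequence of positive integers $x_0<\dots<x_{2M}$ such that
$$d_{\rm TV}(x_J,x_{J'})\le1/M\quad\text{for all index sets with }|J|=|J'|=k+1.\tag{13}$$
This is contained in Gravin et al. (2022, Lemma 2.4). We include a short existence proof.

Let $Q$ be the number of pairs $(J,J')$. Take any $[0,1]$-valued functions $f_{J,J'}$ on the $(k+1)$-subsets of $[R]$. Color each subset by the vector of values $\lfloor QMf_{J,J'}\rfloor$. The number of colors is bounded independently of $R$ and of the functions. For large $R$, Ramsey's theorem gives a monochromatic set $x$ of size $2M+1$, and for this set
$$\sum_{J,J'}\big(f_{J,J'}(x_J)-f_{J,J'}(x_{J'})\big)\le1/M.$$
By the minimax theorem, a single law for $x$ satisfies this inequality in expectation for all choices of the functions. Maximizing over the functions proves (13).

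**Step 2: an approximate model.** Let $U$ attain (6), independently of $x$, and put $V=\max\{\lceil MU\rceil-1,0\}$. Let $\mu$ be uniform on $x_1,x_3,\dots,x_{2M-1}$, and let $T=x_{2M-2V}$. Then $\mu([T,\infty))=V/M$, which is zero or strictly smaller than $U$. Hence $\mathbb P(\mathcal E)\ge\Gamma_k(a,\delta)$.

Both laws compared by $d$ have the form $(x_{i_0},\dots,x_{i_k})$, with indices independent of $x$. In both, $i_1,\dots,i_k$ are independent uniform odd indices. In the first, $i_0=2M-2V$. In the second, $i_0$ is a further independent uniform odd index.

As $M\to\infty$, the probability of a repeated index tends to zero. Given distinct indices, (13) places the vector within $1/M$ of $(x_0,\dots,x_k)$ rearranged in the relative order of those indices. Thus $d$ is at most the distance between the two laws of this relative order, plus $o(1)$.

Those two laws converge to the laws of the relative orders of $(1-U,\xi_1,\dots,\xi_k)$ and $(\xi_0,\dots,\xi_k)$, where the $\xi_j$ are independent uniform variables. The number of entries exceeding the first has law ${\rm Bin}(k,U)$ and ${\rm Unif}\{0,\dots,k\}$, respectively. Given this number, all compatible orders are equally likely in both cases. Therefore $d\le\delta+o(1)$.

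If $\delta>0$, mix this model with the zero-defect model $(\mu,T)=(\mathbf e_1,1)$, giving the latter weight $\varepsilon$. For large $M$, the mixture has $d\le(1-\varepsilon)(\delta+o(1))<\delta$, and the probability of $\mathcal E$ drops by at most $\varepsilon$.

**Step 3: removing the defect when $\delta=0$.** Now $\|D\|_1=o(1)$. Write the masses of $D$ as $D(y,z)$, with $z=(z_1,\dots,z_k)$. They are symmetric in $z$ and satisfy $\sum_yD(y,z)=0$. Hence
$$D=\sum_{y,z}D(y,z)\,(\mathbf e_y-\mathbf e_1)\otimes\operatorname{Sym}(\mathbf e_{z_1}\otimes\dots\otimes\mathbf e_{z_k}),$$
where $\operatorname{Sym}$ averages over permutations of the factors.

Fix $y$ and $z$. For $J\subseteq[k]$, let $m_J=\mathbf e_y+\mathbf e_1+\sum_{j\in J}\mathbf e_{z_j}$. We have the polarization identity
$$k!\operatorname{Sym}(\mathbf e_{z_1}\otimes\dots\otimes\mathbf e_{z_k})=\sum_{J\subseteq[k]}(-1)^{k-|J|}m_J^{\otimes k}.$$
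Indeed, the alternating sum retains only the terms that use every index in $[k]$, and such terms use each index exactly once.

For either sign, consider the model
$$\mu=\frac{m_J}{|J|+2},\qquad T\sim\frac{m_J\pm(\mathbf e_y-\mathbf e_1)}{|J|+2}.$$
Both measures are probability measures, and the defect is $\pm(|J|+2)^{-k-1}(\mathbf e_y-\mathbf e_1)\otimes m_J^{\otimes k}$. It follows that $-D$ is a nonnegative combination of defects of models, with total coefficient
$$\kappa\le\frac{2^k(k+2)^{k+1}}{k!}\,\|D\|_1=o(1).$$
Add this combination to the model from Step 2 and divide by $1+\kappa$. The result has defect zero and $\mathbb P(\mathcal E)\ge\Gamma_k(a,0)/(1+\kappa)$. Taking $M$ large completes the proof. ∎

To prove Theorem 2, assume $\varepsilon<1$ and take the model of Lemma 4 with $a=\alpha$.

**Property 1.** Any list of $j\le k+1$ distinct entries of $(Z_1,\dots,Z_n,T)$ has law within $d$ of $\mathbb E[\mu^{\otimes j}]$. It has exactly that law if it omits $T$. When $d=0$, this proves $(k+1)$-wise exchangeability.

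In general, condition on the indices in (4). The two vectors have the same pattern of repeated indices. Their distance is at most $d$ if no $K_j$ equals $n+1$, and at most $2d$ otherwise. Thus
$$\delta_k\le d\Big(1+\frac{k+1}{N_w+1}\Big),$$
which is at most $\delta$ for large $N_w$.

**Property 2.** Condition on a value of $(\mu,T)$ in $\mathcal E$. The calibration data are i.i.d. from $\mu$, and $\mu((T-1,\infty))<\alpha$. Efficiency with $\lambda=T-1$ and $\eta=1/2$ gives $\mathbb P(\tilde\lambda_n<T\mid\mu,T)\to1$. Averaging over the finitely many values of $(\mu,T)$ proves the claim. ∎

## D Proof of Theorem 3

We use throughout that $1\le t\le k$, that $\omega$ is decreasing, and that $\omega(x)\le b\,\omega(bx)$ for $b\ge1$.

**Upper bound.** Take $q$ from Lemma 3 with $\ell=\lfloor\sqrt{kt}/4\rfloor+1$. The polynomial $q^2$ has degree at most $\sqrt{kt}/2\le k$ and lies between $\mathbf 1_{[0,a]}$ and $9$. Lemma 2 gives
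$$\Gamma_k(a,\delta)-a\le40\,\omega(\ell^2)+32\,e^{t/2}\delta\le640\,\omega(kt)+32\,e^{t/2}\delta.$$
The definition of $t$ gives $e^t\delta\le e\delta+\omega(k)$. Hence
$$e^{t/2}\delta\le e\delta+te^{-t/2}\omega(kt)\le e\delta+\omega(kt),$$
which proves the upper bound.

**Lower bound.** Let $U$ be zero with probability $\delta$ and uniform otherwise. This variable is feasible, so $\Gamma_k(a,\delta)-a\ge\delta(1-a)\ge\delta/2$. It remains to obtain a constant multiple of $\omega(kt)$.

Now set $\ell=\lfloor t\rfloor+1$ and $\eta=\ell/(300k)$. Then $2\le\ell\le2t$ and $\eta\le1/150$. We will choose $v$ and $h$ with
$$0<h\le v\le\tfrac12,\qquad h^2\le\eta v,\qquad h\le\max\{\eta,\sqrt{a\eta}\},\tag{14}$$
together with a signed measure $\sigma$ on $[v-h,v+h]$ such that:

- (a) $\sigma$ annihilates all polynomials of degree less than $\ell$;
- (b) Lebesgue measure plus $\sigma$ is nonnegative;
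- (c) $\sigma([0,a])\ge\frac18\max\{\sqrt{a\eta}/\ell,\ \eta/\ell^2\}$.

We use two classical quadrature rules (Davis & Rabinowitz, 1984, §2.7). For Lebesgue measure on $[0,1]$ and $\ell\ge2$, both have $\ell$ nodes in $[0,1]$ and positive weights. The *Radau rule* is exact up to degree $2\ell-2$ and has weight $1/\ell^2$ at $0$. The *Lobatto rule*, needed in App. E, is exact up to degree $2\ell-3$ and has weight $1/(\ell(\ell-1))$ at both $0$ and $1$.

*Case 1: $a<\eta/\ell^2$.* Take $v=h=\eta$. Let $\sigma$ be the Radau rule rescaled to $[0,2\eta]$, minus Lebesgue measure on that interval. Then (a) and (b) hold. Also $\sigma([0,a])\ge2\eta/\ell^2-a\ge\eta/\ell^2$, which gives (c).

In the other two cases, let $\sigma$ have density $\pm\sin(2\ell\theta)$ at $u=v-h\cos\theta$, for $\theta\in[0,\pi]$. Property (b) is immediate. For (a), note that if $\deg p<\ell$, then $p(v-h\cos\theta)\sin\theta$ is a linear combination of $\sin\theta,\dots,\sin\ell\theta$, each of which is orthogonal to $\sin(2\ell\theta)$.

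Suppose $a=v-h\cos\theta_1$, where $\theta_1$ is a multiple of $\pi/(2\ell)$. With the appropriate sign,
$$\sigma([0,a])=h\,\Big|\int_0^{\theta_1}\sin(2\ell\theta)\sin\theta\,d\theta\Big|=\frac{2\ell h\sin\theta_1}{4\ell^2-1}\ge\frac{h\sin\theta_1}{2\ell}.$$
When $a\ge\eta/\ell^2$, property (c) therefore follows from $h\sin\theta_1\ge\sqrt{a\eta}/4$.

*Case 2: $a\ge\eta$.* Take $v=a$, $h=\sqrt{a\eta}$ and $\theta_1=\pi/2$.

*Case 3: $\eta/\ell^2\le a<\eta$.* Define $\theta_*\in(0,\pi/2)$ by $a=\eta(1-\cos\theta_*)$. Round it up to a multiple $\theta_1\le\pi/2$ of $\pi/(2\ell)$, and take $v=h=a/(1-\cos\theta_1)\le\eta$. Since $1-\cos\theta_*\ge2\theta_*^2/\pi^2$,
$$\theta_1\le\pi\sqrt{\frac a{2\eta}}+\frac\pi{2\ell}\le4\sqrt{\frac a\eta}.$$
Hence $h\sin\theta_1=a\cot(\theta_1/2)\ge a/\theta_1\ge\sqrt{a\eta}/4$.

Condition (14) holds in all three cases. By (a) and (b), Lebesgue measure on $[0,1]$ plus $\sigma$ is a probability law, and $\|\sigma\|_1\le4h$. Let $U$ have this law. By (c),
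$$\mathbb P(U\le a)-a\ge\frac{\omega(300k\ell)}{16}\ge\frac{\omega(kt)}{9600}.$$

It remains to check that $U$ is feasible in (6). If $t=k$, then $\ell>k$, and (a) makes ${\rm Bin}(k,U)$ exactly uniform.

Suppose $t<k$. The likelihood ratio of $k$ Bernoulli($u$) variables $b_1,\dots,b_k$ with respect to $k$ Bernoulli($v$) variables is
$$\prod_{i=1}^k\Big(1+(u-v)\frac{b_i-v}{v(1-v)}\Big)=\sum_{J\subseteq[k]}(u-v)^{|J|}\prod_{i\in J}\frac{b_i-v}{v(1-v)}.$$
Integration against $\sigma$ removes the terms with $|J|<\ell$. The remaining terms are orthogonal under the Bernoulli($v$) law. For $|u-v|\le h$, condition (14) bounds the squared $L^2$ norm of their sum by
$$\sum_{j\ge\ell}\binom kj\Big(\frac{h^2}{v(1-v)}\Big)^j\le\sum_{j\ge\ell}\Big(\frac{e\ell}{150j}\Big)^j\le\sum_{j\ge\ell}e^{-4j}.$$

By Cauchy–Schwarz, data processing and the inequality $3h\le\ell\,\omega(k)$, which follows from (14),
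$$d_{\rm TV}\big({\rm Bin}(k,U),{\rm Unif}\{0,\dots,k\}\big)\le2h\Big(\sum_{j\ge\ell}e^{-4j}\Big)^{1/2}\le3he^{-2\ell}\le\omega(k)e^{-t}\le\delta.$$
The last step uses $e^t=e+\omega(k)/\delta$. Thus $\Gamma_k(a,\delta)-a\ge\max\{\delta/2,\ \omega(kt)/9600\}$. ∎

## E Proof of Corollary 1

Let $k=r-1$. When $\delta=0$, feasibility in (6) means that $U$ has the same first $k$ moments as the uniform law.

If $k=2\ell-2$, take the Radau rule from App. D and let $p(u)=\prod_j(1-u/u_j)^2$, with the product over its nonzero nodes. If $k=2\ell-3$, take the Lobatto rule and let $p(u)=(1-u)\prod_j(1-u/u_j)^2$, with the product over its interior nodes.

In both cases the rule is a feasible law with mass $\gamma_r$ at zero, so $\Gamma_k(0,0)\ge\gamma_r$. The polynomial $p$ has degree $k$ and is nonnegative on $[0,1]$. It equals one at zero and vanishes at the other nodes, so $\int_0^1p=\gamma_r$. Markov's inequality now gives, for small $a'$,
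$$\Gamma_k(a',0)\le\frac{\gamma_r}{\min_{[0,a']}p}\longrightarrow\gamma_r\qquad(a'\downarrow0).$$

**Part 1.** Choose $a'>0$ with $\Gamma_k(a',0)\le\alpha$ and apply Theorem 1. If $\tilde w_{n+1}\le a'$, the largest calibration score is feasible in (1), so the threshold is finite.

**Part 2.** Fix a rule $\tilde\lambda$ with finite output and a small $\varepsilon>0$. Recursively choose positive integers $y_1<y_2<\cdots$ such that
$$\mathbb P\big(\tilde\lambda(z)<y_{j+1}\big)\ge1-\varepsilon\quad\text{for all }z\in\{y_1,\dots,y_j\}^n.$$
This is possible because each step involves finitely many inputs.

Take the model of Lemma 4 with $a=\delta=0$, and relabel each value $j$ as $y_j$. The data remain $r$-wise exchangeable. On $\mathcal E$, the test value exceeds every calibration value, so the rule misses it with conditional probability at least $1-\varepsilon$. The risk is therefore at least $(1-\varepsilon)(\gamma_r-\varepsilon)$, which exceeds $\alpha$ for small $\varepsilon$. ∎
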